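\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GK}{\mathcal{G}_K}
\newcommand{\Vsort}{V^*_{\mathrm{sort}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Sharp Incompatibility Bounds for Differentiable Sorting\\
and Within-Vector Rank Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close a Lipschitz relaxation of ranking or sorting can come to
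monotone invariance. Kim (2025) showed that two families of relaxations are
inadmissible as rank normalizers, with bounds that are not tight. We optimize over
all $L$-Lipschitz operators on $\R^d$ that resolve score gaps of size $\delta$ with
error $\eps$, and we require invariance only under increasing maps with slopes in
$[1/K,K]$. For soft ranks we find the least possible violation exactly, for all
values of the parameters. For row-stochastic soft permutation matrices, the output
format of SoftSort and NeuralSort, the least possible violation is
\[
  (1-\eps+o(1))\,\tanh\!\Bigl(\frac{\log K\,\log\log d}{2\log(L\delta)}\Bigr),
\]
uniformly in $K$, as $d\to\infty$ and $L\delta/\log d\to\infty$. No such relaxation
exists when $L\delta/\log d$ is small. An explicit operator attains the optimum
asymptotically, whereas the violation of SoftSort tends to $1$ for every $K>1$,
however its temperature is chosen.
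\end{abstract}

\section{Introduction}
\label{sec:intro}
When a vector of scores carries only ordinal information, features computed from it
should not change under an increasing transformation of the scores. Ranks have this
property, but they jump at ties. Gradient-based training therefore replaces them with
continuous relaxations
\citep{Blondel2020,Cuturi2019,Grover2019,Petersen2022,Prillo2020}.

\citet{Kim2025} formalized the resulting conflict. The main theorem of that paper says
that SoftSort-type operators fail monotone invariance (C1) and that batchwise rank
operators fail batch independence (C2). The failure of (C1) is shown by evaluating a
particular kernel at two inputs, and the paper notes that its bounds are not tight.
This leaves open whether a better relaxation could be nearly invariant, at least
under moderate rescalings. We answer this question with lower bounds for every
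Lipschitz relaxation and with operators that meet them.

We measure the failure of (C1) under increasing maps with slopes in $[1/K,K]$
(\S\ref{sec:setup}). Our main result is Theorem~\ref{thm:main}. Among $L$-Lipschitz
soft ranks with resolution $\delta$ and error $\eps<1/2$, whenever there are any,
the least violation is exactly
\begin{equation}
  \max_{n\ge1}\ \frac{1-2\eps-\tfrac12 L\delta d\,K^{-n}}{2n}.
  \label{eq:rank}
\end{equation}
A similar formula holds for relaxations of every admissible operator, up to a factor
of $2$ in $L$. For soft permutation matrices an additional factor $\log\log d$ appears,
and we find the optimum with its leading constant. In particular, for fixed $K$ the
violation can tend to $0$ as $d\to\infty$ if and only if $L\delta$ grows faster than
every power of $\log d$. The lower bounds are in \S\ref{sec:incompat} and the matching
operators are in \S\ref{sec:optimal}.

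The qualitative rigidity of continuous functions on ordinal scales is classical in
measurement theory; see \citet{Marichal2009}. The closest quantitative work is that of
\citet{Epasto2020}. They show that the best $\ell_\infty$-to-$\ell_1$ Lipschitz constant
of a soft-max with additive accuracy $\delta$ has order $(\log d)/\delta$, and they
observe that additive accuracy rules out exact scale invariance. Our accuracy
condition for matrices is modeled on their worst-case condition.

More recently, \citet{Dym2024} proved obstructions to continuous canonicalization, and
\citet{Goldberg2026} obtained nearly matching smoothness and regret bounds for
top-$k$ lotteries. These works do not quantify approximate monotone invariance. We
know of no earlier determination of its cost, even in order of magnitude.

\section{Setup}
\label{sec:setup}
\paragraph{Ranks and admissibility.}
Let $d\ge2$. For tie-free $x\in\R^d$ put $\rho_i(x):=\#\{j:x_j<x_i\}/(d-1)$, and let
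$\mathcal R$ be the image of $\rho$. A scalar map $g$ acts on vectors by
$g^{\otimes d}(x):=(g(x_1),\dots,g(x_d))$. \citet{Kim2025} calls an operator
$Q(x\mid B)\in[0,1]$ \emph{admissible} if it is unchanged by $g^{\otimes d}$ for all
strictly increasing $g$ (C1), does not depend on the batch $B$ (C2), and is Lipschitz
as a function of $\rho(x)$ (C3). That paper identifies the admissible operators as the
maps $H\circ\rho$ with $H:\mathcal R\to[0,1]$. We suppress $B$. Our lower bounds
apply to $Q(\cdot\mid B)$ for each fixed $B$, and our constructions use $x$ alone.

\paragraph{Violation.}
For $1<K<\infty$ let $\GK$ be the set of $g:\R\to\R$ with
\[
  K^{-1}\le\frac{g(t)-g(s)}{t-s}\le K\qquad\forall\,s<t.
\]
This set is closed under inversion. Let $\mathcal G_\infty$ consist of all strictly
increasing maps. For a map $Q$ from $\R^d$ to a normed space, define
\begin{equation}
  V_K(Q):=\sup\bigl\{\norm{Q(g^{\otimes d}(x))-Q(x)}:\ g\in\GK,\ x\text{ tie-free}\bigr\}.
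\end{equation}
Then $V_K$ is nondecreasing in $K$, and (C1) says that $V_\infty(Q)=0$. If $Q$ is
continuous and $K<\infty$, allowing ties does not change the supremum.

\paragraph{Relaxations.}
Inputs carry the norm $\norm{\cdot}_\infty$. Matrices carry the norm
$\norm{P}:=\max_k\frac12\sum_j|P_{kj}|$, so row-stochastic matrices are compared by
the largest total variation distance between corresponding rows. We write
$x_{(1)}\ge\dots\ge x_{(d)}$ for the sorted coordinates. We call $x$
\emph{$\delta$-separated} if $|x_i-x_j|\ge\delta$ for all $i\ne j$.

\begin{definition}[Relaxation]
\label{def:relax}
Fix $L,\delta>0$ and $\eps\in[0,1)$.

\smallskip\noindent
A \emph{relaxation of $H:\mathcal R\to[0,1]$} is an $L$-Lipschitz map
$Q:\R^d\to[0,1]$ such that $|Q(x)-H(\rho(x))|\le\eps$ for all $\delta$-separated $x$.

\smallskip\noindent
A \emph{sorting relaxation} is an $L$-Lipschitz map $P$ from $\R^d$ to the
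row-stochastic $d\times d$ matrices such that
\begin{equation}
  \sum_{j:\,|x_j-x_{(k)}|\ge\delta}P_{kj}(x)\le\eps\qquad\forall\,x\in\R^d,\ 1\le k\le d.
  \label{eq:accuracy}
\end{equation}
The infima of $V_K$ over these two classes are denoted by $V_H^*$ and $\Vsort$. The
infimum over an empty class is $\infty$.
\end{definition}

For example, SoftSort \citep{Prillo2020} has
$P_{kj}(x)\propto\exp(-\tau|x_j-x_{(k)}|)$. It is Lipschitz, and it satisfies
\eqref{eq:accuracy} once $(d-1)e^{-\tau\delta}\le\eps$. The definition assumes no
symmetry, monotonicity or functional form.

\section{Quantitative Incompatibility}
\label{sec:incompat}
We begin with an elementary observation, of a kind familiar from measurement theory.
It shows that the failure of (C1) does not depend on the choice of kernel.

\begin{proposition}
\label{prop:continuous}
If $Q$ is continuous on $\R^d$, then
$V_\infty(Q)\ge\frac12\sup_{x,y}\norm{Q(x)-Q(y)}$. The constant $\frac12$ is optimal.
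\end{proposition}

\begin{proof}
Taking $g(t)=\lambda t$ with $\lambda\downarrow0$ gives
$\norm{Q(x)-Q(0)}\le V_\infty(Q)$ for tie-free $x$, and hence for all $x$. The triangle
inequality gives the bound. Equality holds for $Q(x)=\frac12(1+\tanh(x_1-x_2))$.
\end{proof}

For finite $K$, approaching the origin takes many rescalings, and the Lipschitz
constant decides how many are needed. Put
\[
  \omega_H(m):=\max\bigl\{|H(r)-H(r')|:\ r,r'\in\mathcal R,\ (d-1)\norm{r-r'}_\infty\le m\bigr\}.
\]
Let $\Gamma_H(L)$ be the least real $D\ge0$ such that
\begin{equation}
  \omega_H(m)-2\eps\le 2nD+\tfrac12L\delta(m+1)K^{-n}
  \qquad\text{for all integers }1\le m<d,\ n\ge0.
  \label{eq:Gamma}
\end{equation}
If a constraint with $n=0$ fails, put $\Gamma_H(L):=\infty$.

\begin{proposition}
\label{prop:scalar}
Let $K<\infty$. Every relaxation $Q$ of $H$ satisfies $V_K(Q)\ge\Gamma_H(2L)$. If $H(r)$
depends on a single coordinate $r_i$, then $V_K(Q)\ge\Gamma_H(L)$.
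\end{proposition}

\begin{proof}
Let $x,y$ be $\delta$-separated. Apply $t\mapsto t/K$ to each of them $n$ times and
compare the results using the Lipschitz bound. This gives
\begin{equation}
  |H(\rho(x))-H(\rho(y))|-2\eps\le2nV_K(Q)+LK^{-n}\norm{x-y}_\infty.
  \label{eq:shrink}
\end{equation}
Let $r,r'$ attain $\omega_H(m)$. The choice $x=\delta(d-1)r$, $y=\delta(d-1)r'$ has
$\norm{x-y}_\infty\le\delta m$, which proves the first claim.

For the second claim we may assume $\omega_H(m)>0$ and
$m':=(d-1)(r_i'-r_i)\in\{1,\dots,m\}$. Keep $x$. To form $y$, add $(m'+1)\delta$ to
$x_i$, add $\delta$ to each coordinate with $x_j>x_i+m'\delta$, and then subtract
$(m'+1)\delta/2$ from all coordinates. The vector $y$ is $\delta$-separated,
$\rho_i(y)=r_i'$, and $\norm{x-y}_\infty\le(m+1)\delta/2$. So \eqref{eq:shrink} gives
\eqref{eq:Gamma}.
\end{proof}

\begin{remark}
\label{rem:batch}
A batchwise rank operator fits this framework if we read $x$ as the batch and $x_i$
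as the distinguished sample, with $H(r)=r_i$. Then $V_K$ measures the effect of
rescaling the whole batch, and the violation of (C2) is
$\sup\{|Q(x)-Q(y)|:x_i=y_i\}$. The latter is at least $1-2\eps$, by the argument of
\citet{Kim2025}: take a $\delta$-separated $x$ whose least coordinate is $x_i=0$, and
let $y=-x$. Only accuracy at these two batches is used.
\end{remark}

For matrices we use a different argument. There are about $\log d$ essentially
different sizes for the group of top coordinates over which the first row can spread
its mass. The row can favor such a group only if a gap separates it from the other
coordinates. So the operator must solve a selection problem among about $\log d$ gaps.
A rescaling cannot exchange two coordinates, but it can exchange the lengths of two
gaps.

\begin{proposition}
\label{prop:matrix}
Let $P$ be a sorting relaxation and let $K<\infty$. For an integer $2\le\beta\le d$ put
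$M:=\lfloor\log_\beta d\rfloor$ and $\kappa:=(\beta+1)/(\beta-1)$. Then
\begin{equation}
  4\kappa L\delta\ge(1-\kappa\eps)M,
  \label{eq:feasible}
\end{equation}
and for all integers $h,n\ge1$ with $2n^2\le M$,
\begin{equation}
  \kappa h\,V_K(P)\ge(1-\kappa\eps)\tanh\!\Bigl(\frac1{2n}\log\frac{M}{2n^2}\Bigr)
  -8\kappa L\delta K^{-hn}.
  \label{eq:matrix_lower}
\end{equation}
\end{proposition}

\begin{proof}
Let $p(x)$ be the first row of $P(x)$ and let $D:=V_K(P)$. Replace $p(x)$ by the
average of $\sigma^{-1}p(\sigma x)$ over all coordinate permutations $\sigma$. This
preserves the Lipschitz bound, the accuracy bound and the bound $D$ on the violation.
Tied coordinates now receive equal weights.

\emph{Step 1: weights on gaps.}
Put $n_0:=0$, $n_s:=\beta^{s-1}$ for $1\le s\le M$, and $n_{M+1}:=d$. Then
$n_s\ge\beta n_{s-1}$. Call $\{n_{s-1}+1,\dots,n_s\}$ block $s$. For
$G\in[0,\infty)^M$ let $x(G)$ equal $-(G_1+\dots+G_{s-1})$ on block $s$. Let $p_s$ be
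the weight that $p(x(G))$ gives to each coordinate of block $s$, and define
\[
  \mu_s(G):=n_s(p_s-p_{s+1}),\qquad1\le s\le M.
\]
Since $n_s+n_{s-1}\le\kappa(n_s-n_{s-1})$, we have
\begin{equation}
  \norm{\mu(G)-\mu(G')}_1\le\kappa\norm{p(x(G))-p(x(G'))}_1.
  \label{eq:mu}
\end{equation}
The map $\mu$ has three properties.
\begin{enumerate}
\item[(i)] If $\sum_sG_s\ge\delta$, then $\sum_s\mu_s(G)\ge1-\kappa\eps$.
\item[(ii)] For every $\eta>0$, $\sum_{s:\,G_s\le\eta}|\mu_s(G)|\le4\kappa L\eta$.
\item[(iii)] If $G,G'$ are positive and $K^{-h}\le G'_s/G_s\le K^h$ for all $s$, then
$\norm{\mu(G)-\mu(G')}_1\le2\kappa hD$.
\end{enumerate}
For (i), summation by parts gives $\sum_s\mu_s=1-dp_{M+1}$. By \eqref{eq:accuracy},
$(d-n_M)p_{M+1}\le\eps$, and we have $d\le\kappa(d-n_M)$.

For (ii), let $J$ consist of the indices of one parity with $G_s\le\eta$. Raise block
$s+1$ by $G_s$ for each $s\in J$. The result is a vector $x(G')$ within $\eta$ of $x(G)$.
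For $s\in J$ it has $G_s'=0$, and hence $\mu_s(G')=0$. So \eqref{eq:mu} gives
$\sum_{s\in J}|\mu_s(G)|\le2\kappa L\eta$. Now add the two parities.

For (iii) with $h=1$, a piecewise linear $g\in\GK$ carries $x(G)$ to $x(G')$, and we
apply \eqref{eq:mu}. For general $h$, interpolate the gaps geometrically in $h$ steps.

Properties (i) and (ii) with $G_s=\eta=\delta/M$ prove \eqref{eq:feasible}.

\emph{Step 2: exchanging gaps.}
Replace $\mu(G)$ by the average of $\sigma^{-1}\mu(\sigma G)$ over all permutations of
the $M$ gaps. Properties (i)--(iii) are preserved, and now $\mu(\sigma G)=\sigma\mu(G)$.

Put $b:=(M/(2n^2))^{1/n}\ge1$, $f_{-1}:=0$, $f_0:=1$ and $f_k:=\lceil bf_{k-1}\rceil$
for $k\ge1$. By induction $f_k\le(k+1)b^k$, so $2\sum_{k<n}f_k\le M$. Let
$N_k:=f_{k-1}+f_k$ for $0\le k<n$, and let $N_n:=M-\sum_{k<n}N_k\ge f_{n-1}$. Choose $G$
with exactly $N_k$ entries equal to $\delta K^{-hk}$ for $0\le k\le n$, and call these
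entries level $k$. By symmetry, $|\mu_s(G)|$ has a common value $z_k$ on level $k$.
Properties (i) and (ii) give
\[
  \sum_{k\le n}N_kz_k\ge1-\kappa\eps,\qquad N_nz_n\le4\kappa L\delta K^{-hn}.
\]
For each $k<n$, exchange $f_k$ entries of level $k$ with $f_k$ entries of level $k+1$.
The sizes $N_k$ allow all these exchanges to be disjoint. The resulting $G'$ is a
permutation of $G$ to which (iii) applies, so
\[
  \kappa hD\ge\sum_{k<n}f_k(z_k-z_{k+1})=\sum_{k<n}(f_k-f_{k-1})z_k-f_{n-1}z_n.
\]
Put $t:=(b-1)/(b+1)=\tanh(\frac12\log b)$. Since $f_k\ge bf_{k-1}$, we have
$f_k-f_{k-1}\ge tN_k$. Therefore $\kappa hD\ge t(1-\kappa\eps)-2N_nz_n$, which gives
\eqref{eq:matrix_lower}.
\end{proof}

\begin{remark}
For fixed $\eps<1$, choose $\beta$ with $\kappa\eps<1$. Then \eqref{eq:feasible} shows
that sorting relaxations exist only if $L\delta=\Omega(\log d)$. This is the order found
for soft-max by \citet{Epasto2020}. The hypothesis of part (c) below is thus only
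slightly stronger than existence.
\end{remark}

\begin{theorem}[Sharp incompatibility]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textnormal{(a)}] No nonconstant continuous operator on $\R^d$ is admissible.
\item[\textnormal{(b)}] Let $\eps<1/2$ and $K<\infty$. For every $H:\mathcal R\to[0,1]$,
\[
  \Gamma_H(2L)\le V_H^*\le\Gamma_H(L),
\]
and $V_H^*=\Gamma_H(L)$ if $H$ depends on a single coordinate. The rank $H(r)=r_i$ has a
relaxation if and only if $L\delta d\ge2(1-2\eps)$. In that case $V_H^*$ equals
\eqref{eq:rank}, the least violation of \textnormal{(C2)} in the sense of
Remark~\ref{rem:batch} equals $1-2\eps$, and one operator attains both.
\item[\textnormal{(c)}] Fix $\eps\in[0,1)$. As $d\to\infty$ and
$L\delta/\log d\to\infty$, uniformly in $K\in(1,\infty]$,
\begin{equation}
  \Vsort=(1-\eps+o(1))\,\tanh\!\Bigl(\frac{\log K\,\log\log d}{2\log(L\delta)}\Bigr).
  \label{eq:main}
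\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:continuous}.

The bounds in (b) follow from Proposition~\ref{prop:scalar}, Remark~\ref{rem:batch} and
Theorem~\ref{thm:scalar} below. For the rank, $\omega_H(m)=t:=m/(d-1)$. Since $t\le1$
and $td\le m+1$,
\[
  t-2\eps-\tfrac12L\delta(m+1)K^{-n}\le t\bigl(1-2\eps-\tfrac12L\delta dK^{-n}\bigr).
\]
So the constraints \eqref{eq:Gamma} with $m=d-1$ imply all the others. The one with
$n=0$ is the existence condition, and those with $n\ge1$ give \eqref{eq:rank}.

The upper bound in (c) is Theorem~\ref{thm:matrix} below. For the lower bound put
$\Lambda:=L\delta$, $\ell:=\log\log d$ and $a:=\ell\log K/\log\Lambda$. We may assume
$\log\Lambda\ge\ell$. We may also assume $a\le\sqrt\ell$, because $V_K$ is nondecreasing
in $K$ and $\tanh(\sqrt\ell/2)\to1$. Apply \eqref{eq:matrix_lower} with
\[
  \beta:=\lceil\ell\rceil,\qquad h:=\Bigl\lceil\frac1{a\ell}\Bigr\rceil,\qquad
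  n:=\Bigl\lceil\frac{\log(\Lambda\ell^2)}{h\log K}\Bigr\rceil.
\]
Either $h=1$ or $ha\le2/\ell$, so $1/\ell\le ha\le\sqrt\ell$ for large $d$. Hence
$n=(1+o(1))\ell/(ha)\le2\ell^2$ and $\log(M/(2n^2))=(1+o(1))\ell$. Also $\kappa\to1$.
The last term of \eqref{eq:matrix_lower} is at most $8\kappa/\ell^2$ in absolute value,
which is $o(\tanh(ha/2))$. By concavity, $\tanh((1+o(1))y)=(1+o(1))\tanh y$ uniformly
in $y>0$. Therefore
\[
  V_K(P)\ge(1-\eps-o(1))\,h^{-1}\tanh(ha/2)=(1-\eps-o(1))\tanh(a/2),
\]
where the last step again uses that $h=1$ or $ha\le2/\ell$.
\end{proof}

\begin{remark}
Fix $d$, $K<\infty$ and $H$ with $c:=\max H-\min H-2\eps>0$. Part (b) gives
$V_H^*\sim c\log K/(2\log(L\delta))$ as $L\delta\to\infty$. Indeed, a constraint in
\eqref{eq:Gamma} restricts $D$ only if $n>\log_K(L\delta)$, which gives the upper
estimate. The constraint with $m=d-1$ and
$n=\lceil\log_K(L\delta\log(L\delta))\rceil$ gives the lower one. So the leading
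constant is determined for every admissible target.
\end{remark}

\section{The Optimal Relaxations}
\label{sec:optimal}
For scalar targets, the Lipschitz bound and the bound on the violation can be merged
into one pseudometric. Fix $D\ge0$. A \emph{chain} is a finite sequence of points of
$\R^d$ in which each step is either a \emph{slide} $z\to z'$, of cost
$L\norm{z-z'}_\infty$, or a \emph{rescaling} $z\to g^{\otimes d}(z)$ with $g\in\GK$, of
cost $D$. Let $\Delta_D(x,y)$ be the infimum of the total cost over chains from $x$ to
$y$. We apply the extension formula of \citet{McShane1934} to $\Delta_D$. The work lies
in showing that interleaving slides with nonlinear rescalings gives no shortcut over
the chains used in Proposition~\ref{prop:scalar}.

\begin{theorem}[Optimal scalar relaxation]
\label{thm:scalar}
Let $\eps<1/2$, $K<\infty$ and $D:=\Gamma_H(L)<\infty$. Then
\[
  Q(x):=\min\Bigl\{1-\eps,\ \inf_{y\ \delta\text{-separated}}
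  \bigl(H(\rho(y))+\eps+\Delta_D(x,y)\bigr)\Bigr\}
\]
is a relaxation of $H$ with $V_K(Q)\le D$. It takes values in $[\eps,1-\eps]$, and it is
invariant under every coordinate permutation that preserves $H$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:proofs}, after Lemma~\ref{lem:chain}.
\end{proof}

For matrices we give an explicit operator. Row $k$ examines windows of ranks around $k$
whose widths double. It stops when the gaps seen on each side outweigh a random
threshold, and it spreads its mass over that window. The output is the average over
the thresholds. Stopping at a random threshold is borrowed from the sparse vector
technique \citep{Dwork2014}. Weighting gaps by a power of their length follows the power
mechanism of \citet{Epasto2020}.

Put $\Lambda:=L\delta$ and $M:=\lceil\log_2(d+1)\rceil$. Take parameters with
\begin{equation}
  R\ge1,\qquad S\ge32,\qquad R+2S\le\log(\Lambda/M),
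  \label{eq:params}
\end{equation}
and put
\[
  \eta:=\frac{e^S}{L},\qquad\delta_0:=\delta e^{-S},\qquad
  \alpha:=\frac{\log M+R}{\log\Lambda-2S}\in(0,1].
\]
Thus $(\delta_0/\eta)^\alpha=Me^R$. Set $x_{(j)}:=+\infty$ for $j<1$ and
$x_{(j)}:=-\infty$ for $j>d$. Fix a row $k$. For $0\le s\le M$, the endpoints of window
$s$ are
\[
  u_s^+:=x_{(k-2^s+1)},\qquad u_s^-:=x_{(k+2^s-1)}.
\]
For $s\ge1$ let $G_s^\pm:=\min\{\delta,|u_s^\pm-u_{s-1}^\pm|\}$ if $u_s^\pm$ is finite,
and let $G_s^\pm:=\delta$ otherwise. Define
\begin{equation}
  v_s^\pm:=\max\{1,G_s^\pm/\eta\}^\alpha,\qquad
  F_s^\pm:=\min\Bigl\{1,\ \frac1R\log\Bigl(1+\frac1M\sum_{t=1}^s(v_t^\pm-1)\Bigr)\Bigr\},
  \label{eq:F}
\end{equation}
with $F_0^\pm=0$. The weight of window $s\ge1$ is
$\pi_s:=F_s^+F_s^--F_{s-1}^+F_{s-1}^-\ge0$. Let
$\psi(t):=\min\{1,S^{-1}\log\max\{1,t\}\}$, with $\psi(\infty):=1$ and
$\delta/0:=\infty$. Define $w_s\in[0,1]^d$ by
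\[
  w_{s,j}:=\min\Bigl\{\psi\bigl(L(u_s^+-x_j)\bigr),\ \psi\bigl(L(x_j-u_s^-)\bigr),\
  \psi\bigl(\delta/|x_j-x_{(k)}|\bigr)\Bigr\}.
\]
Row $k$ of the operator is
\begin{equation}
  P_k(x):=\frac{\eps}{d}\,\mathbf 1+(1-\eps)\sum_{s=1}^M\pi_sq_s,\qquad
  q_s:=\frac{w_s}{\max\{2^{s-1},\norm{w_s}_1\}}.
  \label{eq:operator}
\end{equation}

\begin{theorem}[Optimal sorting relaxation]
\label{thm:matrix}
Under \eqref{eq:params}, the operator \eqref{eq:operator} is a sorting relaxation. For
every $K>1$,
\begin{equation}
  V_K(P)\le(1-\eps)\min\Bigl\{1,\ \tanh\Bigl(\frac{\alpha\log K}{2}\Bigr)
  +\Bigl(\frac{7\alpha}{R}+\frac8S\Bigr)\log K\Bigr\}.
  \label{eq:matrix_upper}
\end{equation}
If $d\to\infty$ and $\Lambda/\log d\to\infty$, then $R$ and $S$ can be chosen
independently of $K$ so that $V_K(P)$ is at most the right side of \eqref{eq:main}.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:proofs}, after Lemma~\ref{lem:threshold}.
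\end{proof}

Each $w_s$ has fewer than $2^{s+1}$ nonzero entries, so the whole matrix takes $O(d^2)$
operations, as SoftSort does. In high dimension, however, SoftSort has nearly the
largest violation that a row-stochastic operator can have.

\begin{proposition}
\label{prop:softsort}
Let $d\ge3$, $1<K<\infty$, and $P_{kj}(x)\propto\exp(-\tau|x_j-x_{(k)}|^q)$ with
$\tau,q>0$. Put $c:=K^{q/2}>1$. Then
$V_K(P)\ge1-(d-1)^{1/c-1}-(d-1)^{1-c}$.
\end{proposition}

\begin{proof}
Let $x=(0,-t,\dots,-t)$ with $\tau t^q=c^{-1}\log(d-1)$. Then
$P_{11}(x)=(1+(d-1)^{1-1/c})^{-1}$ and $P_{11}(Kx)=(1+(d-1)^{1-c})^{-1}$. The difference
of these two numbers is at most $V_K(P)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Continuity alone forces a nonconstant operator to violate (C1). Under bounded
rescalings the violation can be made small, but only at the rate $1/\log(L\delta)$, so
the Lipschitz constant must grow exponentially in the reciprocal of the violation.
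For soft permutation matrices with $L\delta=(\log d)^c$ and $c>1$, the optimum tends to
$(1-\eps)(K^{1/c}-1)/(K^{1/c}+1)$.

The constant in (C3) also acquires a meaning. Let $\eps=0$, and let $L_H$ be the
Lipschitz constant of $H$ for the sup norm. By \eqref{eq:shrink} with $n=0$ and by
Theorem~\ref{thm:scalar}, a relaxation exists only if $L\delta(d-1)\ge L_H$, and it
exists whenever $L\delta(d-1)\ge2L_H$.

Some cases remain open. For targets that depend on several ranks, our formula leaves a
factor of $2$ in $L$. Our lower bound for matrices applies to doubly stochastic
relaxations, but the matching operator is only row-stochastic. Our optimal operators are
Lipschitz, hence differentiable almost everywhere, and we have not imposed bounds on
higher derivatives. Operators that first divide by the standard deviation of the input
are singular at constant vectors and lie outside Definition~\ref{def:relax}.

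\appendix
\section{Proofs}
\label{app:proofs}
\begin{lemma}
\label{lem:chain}
Let $x,y$ be $\delta$-separated, with $(d-1)|\rho_i(y)-\rho_i(x)|=m\ge1$ for some $i$.
Then
\[
  \Delta_D(x,y)\ge\inf_{n\ge0}c_n,\qquad c_n:=2nD+\tfrac12L\delta(m+1)K^{-n}.
\]
\end{lemma}

\begin{proof}
Chains can be reversed at equal cost, so assume $\rho_i(y)>\rho_i(x)$. Choose a set $J$
of $m$ indices $j$ with $x_j>x_i$ and $y_j<y_i$. Let $a_1(z)\le\dots\le a_m(z)$ be the
numbers $(z_j-z_i)/\delta$, $j\in J$, in increasing order. Separation gives
\[
  a_t(x)\ge t,\qquad a_t(y)\le-(m+1-t).
\]

Fix a chain from $x$ to $y$. Regard each slide $z\to z'$ as a line segment, which may be
subdivided at no cost, and call $2\norm{z-z'}_\infty/\delta$ its \emph{length}. A slide
changes $a_t$ continuously and by at most its length. A rescaling multiplies $a_t$ by a
factor in $[1/K,K]$. In particular, each $a_t$ vanishes somewhere on the chain.

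Let $\nu$ count the rescalings performed so far. Until the first zero of $a_t$, the
quantity $K^\nu a_t$ does not decrease at a rescaling. Hence
\begin{equation}
  \sum_{\text{slides before the first zero of }a_t}K^{\nu}\cdot\text{length}\ \ge\ t.
  \label{eq:weighted}
\end{equation}
The same holds for the reversed chain, with $m+1-t$ on the right.

Put $h:=(m+1)/2$, $l:=\lfloor h\rfloor$ and $l':=\lceil h\rceil=m+1-l$. Cut the chain at
the first zero of $a_l$ and at the last zero of $a_{l'}$. Since $a_l\le a_{l'}$, the cuts
occur in this order, and all zeros of both functions lie in the closed middle piece.
Let the three pieces contain $s,e,u$ rescalings and have total slide lengths
$A_1,A_2,A_3$. Applying \eqref{eq:weighted} in both directions gives
\[
  A_1K^s\ge l,\qquad A_1K^s+A_2K^{s+e}\ge l',\qquad
  A_3K^u\ge l,\qquad A_3K^u+A_2K^{u+e}\ge l'.
\]
These inequalities are symmetric in the outer pieces, so assume $s\le u$. Write
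$X:=K^{-s}$, $Y:=K^{-u}\le X$, $q:=K^{-e}\le1$ and $\gamma:=h-l\in\{0,\frac12\}$. Then
$A_3\ge lY$ and
\[
  A_1+A_2=(1-q)A_1+(qA_1+A_2)\ge(1-q)lX+ql'X.
\]
It follows that
\[
  A_1+A_2+A_3-h(qX+Y)\ge(1-q)lX+\gamma qX-\gamma Y\ge(1-q)(l-\gamma)X\ge0.
\]
The cost of the chain is therefore at least
\[
  (s+e+u)D+\tfrac12L\delta h\bigl(K^{-s-e}+K^{-u}\bigr)=\tfrac12(c_{s+e}+c_u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The triangle inequality gives $|Q(x)-Q(x')|\le\Delta_D(x,x')$. So $Q$ is $L$-Lipschitz
and $V_K(Q)\le D$. Let $x$ be $\delta$-separated. The choice $y=x$ gives
$Q(x)\le H(\rho(x))+\eps$. For every $\delta$-separated $y$ we have
\[
  H(\rho(x))-H(\rho(y))-2\eps\le\Delta_D(x,y).
\]
This is trivial if $\rho(x)=\rho(y)$. Otherwise it follows from \eqref{eq:Gamma} and
Lemma~\ref{lem:chain} with $m=(d-1)\norm{\rho(x)-\rho(y)}_\infty$. Hence
$Q(x)\ge H(\rho(x))-\eps$. The claim about the range is immediate from the formula. The
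symmetry holds because coordinate permutations preserve $\Delta_D$ and separation.
\end{proof}

The next lemma controls the stopping rule and is the source of the constant in the
upper bound.

\begin{lemma}
\label{lem:threshold}
Let $v,\tilde v\in[1,\infty)^M$ satisfy $|\log v_s-\log\tilde v_s|\le a$ for all $s$.
Define $F,\tilde F$ from them as in \eqref{eq:F}. Put $\nu_s:=F_s-F_{s-1}$ and
$\tilde\nu_s:=\tilde F_s-\tilde F_{s-1}$. Then $|F_s-\tilde F_s|\le a/R$, and for all
$0\le c_1\le\dots\le c_M\le1$,
\[
  \sum_sc_s|\nu_s-\tilde\nu_s|\le2\tanh(a/2)\sum_sc_s\nu_s+\frac{6a}R.
\]
\end{lemma}

\begin{proof}
Assume $a>0$ and put $T:=\tanh(a/2)$. Regard $v$ as the step function on $[0,M]$ equal
to $v_s$ on $(s-1,s]$. Set
\[
  Z(t):=M+\int_0^t(v-1)=M-t+\int_0^tv,\qquad f:=\frac{v-1}{Z}=\frac{d}{dt}\log Z,
\]
and $F(t):=\min\{1,R^{-1}\log(Z(t)/M)\}$, so that $F(s)=F_s$. Define
$\tilde Z,\tilde f,\tilde F$ in the same way. Then $Z,\tilde Z\ge M$ and
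$y:=\tilde Z/Z\in[e^{-a},e^a]$. This gives $|F-\tilde F|\le a/R$.

The ratio $z:=(\tilde v/\tilde Z)/(v/Z)$ lies in the interval $[e^{-a}/y,\,e^a/y]$, which
contains $1$. On this interval the convex function $|z-1|$ lies below its chord. The
chord has a slope $\gamma(y)\in[-1,1]$ that depends continuously on $y$, and its value at
$z=1$ is
\[
  \frac{2(1-e^{-a}/y)(e^a/y-1)}{(e^a-e^{-a})/y}
  =\frac{2\cosh a-y-y^{-1}}{\sinh a}\le2T.
\]
Multiplying $|z-1|\le2T+\gamma(y)(z-1)$ by $v/Z$ gives
\[
  \Bigl|\frac{\tilde v}{\tilde Z}-\frac vZ\Bigr|
  \le2T\,\frac vZ+\gamma(y)\Bigl(\frac{\tilde v}{\tilde Z}-\frac vZ\Bigr).
\]
We have $|1/\tilde Z-1/Z|\le a/M$ and $2T/Z\le a/M$, so
\[
  |\tilde f-f|\le2Tf+\gamma(y)(\tilde f-f)+\frac{3a}M.
\]
Now $\tilde f-f$ is the derivative of $\log y$. By substitution, the integral of
$\gamma(y)(\tilde f-f)$ over any interval equals the integral of $\xi\mapsto\gamma(e^\xi)$
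between two points of $[-a,a]$. It is therefore at most $2a$. So for every interval
$I\subset[0,M]$,
\[
  \int_I|\tilde f-f|\le2T\int_If+5a.
\]
Until one of $F,\tilde F$ reaches $1$, their derivatives are $f/R$ and $\tilde f/R$.
Afterwards one of them is constant, and the other increases by at most $a/R$ in total.
Hence, for every $s_0$,
\[
  \sum_{s\ge s_0}|\nu_s-\tilde\nu_s|\le\int_{s_0-1}^M|F'-\tilde F'|
  \le2T\sum_{s\ge s_0}\nu_s+\frac{6a}R.
\]
Multiply by $c_{s_0}-c_{s_0-1}$, where $c_0:=0$, and sum over $s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
It suffices to treat $\eps=0$. Mixing with the uniform row multiplies all distances by
$1-\eps$ and adds at most $\eps$ to the left side of \eqref{eq:accuracy}. Fix a row $k$.

\emph{Step 1: the row is an accurate probability vector.}
For either sign,
\begin{equation}
  \sum_{t\le s}G_t^\pm\ge\delta_0\quad\Longrightarrow\quad F_s^\pm=1.
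  \label{eq:stop}
\end{equation}
Indeed, since $\alpha\le1$, the hypothesis gives
$M+\sum_{t\le s}(v_t^\pm-1)\ge\sum_{t\le s}(G_t^\pm/\eta)^\alpha\ge(\delta_0/\eta)^\alpha=Me^R$.
The endpoints $u_M^\pm$ are infinite, so $G_M^\pm=\delta$ and $F_M^\pm=1$. Thus
$\sum_s\pi_s=1$.

Suppose $\pi_s>0$. Then $F_s^+$ and $F_s^-$ are both positive, and one of them exceeds
its predecessor. By symmetry assume $F_s^+>F_{s-1}^+$. Then $F_{s-1}^+<1$, so by
\eqref{eq:stop} the endpoint $u_{s-1}^+$ is finite and $u_{s-1}^+-x_{(k)}<\delta_0$. Also
$v_s^+>1$, so $u_s^+-u_{s-1}^+>\eta$. Finally, $F_s^->0$ means that $G_t^->\eta$ for some
$t\le s$, so $x_{(k)}-u_s^->\eta$. Therefore $w_{s,j}=1$ for the $2^{s-1}$ coordinates in
sorted positions $k-2^{s-1}+1,\dots,k$. It follows that $\norm{q_s}_1=1$ whenever
$\pi_s>0$, so $P_k(x)$ is a probability vector. Condition \eqref{eq:accuracy} holds
because $w_{s,j}=0$ when $|x_j-x_{(k)}|\ge\delta$.

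\emph{Step 2: a comparison inequality.}
Let $x,\tilde x$ be inputs such that $|\log v_s^\pm-\log\tilde v_s^\pm|\le a$ and
$\norm{w_s-\tilde w_s}_\infty\le b$ for all $s$. With $\nu_s^\pm:=F_s^\pm-F_{s-1}^\pm$ we
have
\[
  \pi_s=\nu_s^+F_s^-+\nu_s^-F_{s-1}^+.
\]
Apply Lemma~\ref{lem:threshold} to $\nu^+$ with $c_s=F_s^-$, and to $\nu^-$ with
$c_s=F_{s-1}^+$. Since $\sum_s\pi_s=1$, this gives
\[
  \norm{\pi-\tilde\pi}_1
  \le\sum_sF_s^-|\nu_s^+-\tilde\nu_s^+|+\sum_sF_{s-1}^+|\nu_s^--\tilde\nu_s^-|+\frac{2a}R
  \le2\tanh\frac a2+\frac{14a}R.
\]
The vector $w_s$ is supported on the indices with $u_s^-<x_j<u_s^+$, of which there are
fewer than $2^{s+1}$. Hence $\norm{w_s-\tilde w_s}_1\le2^{s+2}b$. The map
$w\mapsto w/\max\{c,\norm w_1\}$ is $(2/c)$-Lipschitz in $\ell_1$, so
$\norm{q_s-\tilde q_s}_1\le16b$. As $\norm{q_s}_1\le1$ for all $s$, we obtain
\begin{equation}
  \tfrac12\norm{P_k(x)-P_k(\tilde x)}_1\le\tanh\frac a2+\frac{7a}R+8b.
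  \label{eq:compare}
\end{equation}

\emph{Step 3: the Lipschitz bound and the violation.}
Let $\norm{x-\tilde x}_\infty=t$. Each finite order statistic moves by at most $t$, so
every finite difference in the construction changes by at most $2t$. The map
$G\mapsto\alpha\log\max\{1,G/\eta\}$ is $(\alpha/\eta)$-Lipschitz. The maps
$r\mapsto\psi(Lr)$ and $r\mapsto\psi(\delta/|r|)$ are $(L/S)$-Lipschitz, the second
because $\delta_0\ge1/L$. So \eqref{eq:compare} applies with $a=2Lte^{-S}$ and
$b=2Lt/S$. Its right side is at most $Lt(15e^{-S}+16/S)\le Lt$. Thus $P$ is
$L$-Lipschitz.

Next let $\tilde x=g^{\otimes d}(x)$ with $g\in\GK$ and $K<\infty$. The map $g$ commutes
with order statistics and multiplies each finite difference by a factor in $[1/K,K]$.
So \eqref{eq:compare} applies with $a=\alpha\log K$ and $b=(\log K)/S$. Together with the
trivial bound $V_K(P)\le1$, which also covers $K=\infty$, this proves
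\eqref{eq:matrix_upper}.

\emph{Step 4: choice of parameters.}
Let $d\to\infty$ and $\Lambda/\log d\to\infty$. Then $M\to\infty$ and
$\Lambda/M\to\infty$. Put
\[
  \theta:=\frac{\log M}{\log\Lambda}\le1,\qquad R:=\sqrt{\theta\log(\Lambda/M)},\qquad
  S:=\frac R\theta=\frac{\log(\Lambda/M)}R.
\]
We have $R^{-2}=1/\log M+1/\log(\Lambda/M)$, so $R\to\infty$ and $R^2\le\log M$. Since
$R\le S$, the conditions \eqref{eq:params} eventually hold. Moreover,
\[
  \theta\le\alpha=\theta\,\frac{1+R/\log M}{1-2S/\log\Lambda}=(1+O(1/R))\,\theta,
  \qquad\theta=(1+o(1))\frac{\log\log d}{\log\Lambda}.
\]
Put $a:=\alpha\log K$. As $1/S\le\alpha/R$, the bound \eqref{eq:matrix_upper} gives
$V_K(P)\le\min\{1,\tanh(a/2)+15a/R\}$. If $a\le\sqrt R$, the inequality
$a\le(2+a)\tanh(a/2)$ shows that $15a/R=O(R^{-1/2})\tanh(a/2)$. If $a>\sqrt R$, then
$\tanh(a/2)=1-o(1)$. In both cases $V_K(P)\le(1+o(1))\tanh(a/2)$, uniformly in $K$.
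Substituting the estimate for $\alpha$ and using the concavity of $\tanh$ gives the upper
bound in \eqref{eq:main}.
\end{proof}

\end{document}
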